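# A Sharp Threshold for Fixed-Rank Matrix Recovery from Skewed Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Asymmetric losses improve matrix factorization on skewed data in experiments. We determine how much skewed corruption exact recovery can tolerate. Each entry of an $n\times n$ matrix is observed with probability $R$. An observed entry is lowered with probability $p\le 1/2$, left clean with probability $q$, and raised otherwise. The rates are known, the labels are hidden, and an adversary chooses the amounts. Suppose that the rank $k\ge2$ is fixed, that the factors have i.i.d. rows with bounded support and a density, and that $\lambda=\log n/(nR)\to0$. We prove that the threshold for exact recovery is

$$q^*=2\lambda+\sqrt{8p(1-p)\lambda}.$$

Above $(1+\epsilon)q^*$, an algorithm with polynomial-time iterations converges geometrically to the matrix. Below $(1-\epsilon)q^*$, no estimator can identify the truth within a family of arbitrarily small perturbations of it. Both results follow from bounds for deterministic matrices and more general corruptions. For growing rank, we also give a guarantee for a single convex program under a joint incoherence condition.

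## 1 Introduction

Low-rank matrix estimation is used in recommender systems, computer vision and network measurement, where errors are often both common and lopsided. A measured latency, for example, usually exceeds the underlying path delay and only occasionally falls short of it.

Zhu, Niu, Kong and Li (2017) proposed *expectile matrix factorization* (EMF) for such data. It weights positive and negative squared residuals by $\omega$ and $1-\omega$, and in their experiments a small $\omega$ clearly outperforms least squares. Their convergence theorem, however, assumes noiseless observations, for which every $\omega$ has the same solution. Later work gives further asymmetric algorithms (Xu, Zhang and Zhang 2019; Ouyang, Tang and Agyare 2024) and error rates for quantile matrix completion (Alquier, Cottet and Lecué 2019). These results do not say how much skewed corruption exact recovery can withstand, or which $\omega$ withstands it.

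Exact recovery under corruption is the subject of robust PCA. Candès et al. (2011) allow a small constant fraction of corrupted entries. Ganesh et al. (2010) allow any constant fraction if the signs of the errors are fair coin flips. The closest result to ours is Theorem 2 of Chen et al. (2013), which permits a vanishing clean fraction $q$ when $Rq^2\gtrsim\mu k\log^6n/n$, under a joint incoherence condition. It too requires fair signs, so it excludes skewed data.

In this paper we find the threshold, including its constant, at every level of skew. Under full observation, symmetric errors require $\sqrt{2n\log n}$ clean entries per row. As the errors become one-sided, the requirement decreases to $2\log n$.

We make three contributions. *First*, we identify a suitable asymmetry level $\omega$ and analyze a convex program at that level, for arbitrary rank. For fair signs this reduces the factor $\log^6n$ above to $\log n$. *Second*, for fixed rank, coherence and conditioning, we give an algorithm that succeeds once an explicit Chernoff exponent exceeds $\log n$. Its main component is a semidefinite program that corrects almost all rows without knowing which columns are wrong. *Finally*, we prove a local minimax converse, which matches the algorithm for the random factors described in the abstract.

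Several ideas come from elsewhere. The exponent, and the plan of refining an almost exact solution, follow work on block models (Abbe, Bandeira and Hall 2016; Mossel, Neeman and Sly 2016; Abbe and Sandon 2015). Our $\omega$ appears there as a tuning parameter (Perry and Wein 2017). Our adversary is modeled on that of Feige and Kilian (2001). Our row test is a form of regression depth (Rousseeuw and Hubert 1999). The spectral constraint is inspired by Cheng and Ge (2018), and the relaxed deletion variables by robust mean estimation (Hopkins and Li 2018).

**Notation**: For matrices, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise norms, while $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the spectral, Frobenius and nuclear norms. We write $u_\pm=\max(\pm u,0)$. The target $M^*=U\Sigma V^\top\in\mathbb R^{n\times n}$ has rank $k$. Its coherence is at most $\mu$, meaning that all rows of $U$ and $V$ have squared norm at most $\mu k/n$. We put $\nu=n^2\|UV^\top\|_\infty^2\le\mu^2k^2$.

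## 2 Matrix Factorization under Skewed Corruption

Let $0<R\le1$ and $0\le b<a\le1$, all possibly depending on $n$. Independently for each entry, draw an observation indicator $O_{ij}\sim\mathrm{Ber}(R)$. Independently of it, draw two hidden bits $L_{ij}\sim\mathrm{Ber}(a)$ and $G_{ij}\sim\mathrm{Ber}(b)$ with any joint law. An adversary sees $M^*$ and all the bits, and chooses real numbers $B_{ij}$ on the observed entries subject to

$$L_{ij}=1\ \Rightarrow\ B_{ij}\le M^*_{ij},\qquad G_{ij}=0\ \Rightarrow\ B_{ij}\ge M^*_{ij}.\tag{1}$$

We call such data *admissible*. The estimator receives $R,a,b$ and the observed entries. The model in the abstract, which we call the $(p,q)$ model, has $G_{ij}\le L_{ij}$, $a=p+q$ and $b=p$.

Some knowledge of the skew is necessary. Suppose that $M$ is positive and each $B_{ij}$ equals $M_{ij}$ or $2M_{ij}$ according to a fair coin. These data are admissible for $M$ with $(a,b)=(\frac12,0)$, and for $2M$ with $(a,b)=(1,\frac12)$.

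For $0<\alpha<1$ define

$$h(\alpha)=1-a^{1-\alpha}b^\alpha-(1-a)^{1-\alpha}(1-b)^\alpha,\qquad D=nR\,h(\tfrac12).$$

For $\theta\ge0$, let $n_\pm^\theta(v)=\#\{j:\pm v_j>\theta\}$ and

$$I_\theta=R\,\min_v\ \sup_{0<\alpha<1}\big[n_+^\theta(v)\,h(\alpha)+n_-^\theta(v)\,h(1-\alpha)\big].\tag{2}$$

The minimum is over vectors $v$ with $\|v\|_2=\sqrt n$ in the row space or the column space of $M^*$. Thus $I_0$ measures how hard it is to detect a shift of one row or column in the least favorable direction.

The function $h$ is concave and nonnegative, so $h\le2h(\frac12)$. Each $v$ in (2) has $\|v\|_\infty^2\le\mu k$, so $n\le n\theta^2+\mu k(n_+^\theta+n_-^\theta)$. Consequently,

$$\frac{3D}{4\mu k}\le I_\theta\le2D\qquad(0\le\theta\le\tfrac12).\tag{3}$$

The squared loss of EMF cannot withstand this adversary at any $\omega\in(0,1)$. If one observation $B_{ij}$ tends to infinity, the rank-one matrix $B_{ij}e_ie_j^\top$ has bounded loss, so every minimizer follows the outlier. We therefore keep the sign-dependent weights and lower the exponent, using the loss of Koenker and Bassett (1978):

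$$\rho^{[1]}_\omega(u)=|u|\cdot|\omega-\mathbb 1(u<0)|.$$

When a row moves in direction $v$, this loss weights the evidence from column $j$ by $|v_j|$. The likelihood ratio test behind (2) weights the columns equally. Our algorithm uses the loss to approach $M^*$ and the equally weighted test to reach the sharp constant.

## 3 Algorithm and Theoretical Results

We use two preprocessing steps.

- **(P1)** For a constant $\delta\in(0,\frac14]$, replace $(a,b)$ by $(a-\delta(a-b),\,b+\delta(a-b))$.
- **(P2)** If $D>4\mu k\log n$, discard observations independently, reducing $R$ until $D=4\mu k\log n$.

The data remain admissible after (P1), because changing some $L_{ij}$ to $0$ and some $G_{ij}$ to $1$ only weakens (1). With the updated parameters, set

$$\Lambda=\log\frac{a(1-b)}{b(1-a)},\qquad\omega=\frac1\Lambda\log\frac{1-b}{1-a},\qquad m_+=\Lambda R(a-\omega),\qquad m_-=\Lambda R(\omega-b),$$

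$$F(M)=\Lambda\sum_{O_{ij}=1}\rho_\omega^{[1]}(B_{ij}-M_{ij})+C_1\sqrt D\,\|M\|_*.$$

**Theorem 1 (Arbitrary rank).** *There are absolute constants $C_0,C_1$ with the following property. Suppose that $D\ge C_0(\mu k\log n+\nu)$, and apply (P1) with $\delta=1/4$. With probability at least $1-C_0n^{-2}$, the matrix $M^*$ is the unique minimizer of $F$ for every admissible $B$.*

For uncorrupted completion, Yan et al. (2026) obtain the order $\mu k\log n$ without the term $\nu$. Theorem 1 does not improve on that case.

To reach the sharp constant we assume bounded singular values, as Zhu et al. do.

**Assumption 1.** The numbers $k$, $\mu$ and $\kappa\ge1$ are fixed, and the nonzero singular values of $M^*$ lie in $[n/\kappa,\kappa n]$.

Fix $\theta\in(0,\frac12]$ and $\epsilon\in(0,1)$. The constants $\delta,\gamma,C_1,\dots,C_4$ below depend only on $k,\mu,\kappa,\theta,\epsilon$ and are chosen in the proofs. Put

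$$K=2\kappa\sqrt{\mu k},\qquad\vartheta=\theta/(4K),\qquad\phi(u)=\min\{1,(u/\vartheta-3)_+\}.$$

Let $\mathcal Z=-\mathcal Z$ be a fixed finite $(\vartheta/K)$-net of the unit sphere of $\mathbb R^k$.

**The depth step.** The input consists of column estimates $\hat y_j\in\mathbb R^k$, a finite candidate set $\mathcal C_i\subset\mathbb R^k$ for each row, a tolerance $r$, and a bound $s$ on the number of wrong columns. For $x\in\mathcal C_i$ and $z\in\mathcal Z$, define

$$\begin{aligned}
\Psi^+_{ixj}&=\Lambda O_{ij}\big(\mathbb 1(B_{ij}\le\langle x,\hat y_j\rangle+3Kr)-\omega\big),\\
\Psi^-_{ixj}&=\Lambda O_{ij}\big(\omega-\mathbb 1(B_{ij}<\langle x,\hat y_j\rangle-3Kr)\big),\\
w_j^\pm(z)&=\phi(\pm\langle z,\hat y_j\rangle).
\end{aligned}$$

If all columns were correct, we would accept $x$ when $\sum_{j,\pm}\Psi^\pm_{ixj}w^\pm_j(z)\ge0$ for every $z$. A small fraction of wrong columns can overturn this test in every row, so we treat the rows jointly.

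We look for vectors $g_{ix},d_j$ and numbers $\Theta^\pm_{ixj}$. Writing $\pi_{ix}=\|g_{ix}\|_2^2$ and $u_{ixj}=\langle g_{ix},d_j\rangle$, we require:

- **(S1)** For each $i$, the vectors $g_{ix}$ are orthogonal and $\sum_x\pi_{ix}\le1$. Moreover, $\sum_{i,x}\pi_{ix}\ge n-C_3s/\log n$.
- **(S2)** $\sum_j\|d_j\|_2^2\le s$, $\ 0\le u_{ixj}\le\pi_{ix}$, and $\sum_ju_{ixj}\le s\pi_{ix}$.
- **(S3)** $\Theta^\pm_{ixj}\le(\pi_{ix}-u_{ixj})\Psi^\pm_{ixj}$, and $\sum_{j,\pm}\Theta^\pm_{ixj}w_j^\pm(z)\ge0$ for all $i,x,z$.
- **(S4)** For each sign, the matrix $\bar\Theta^\pm=(\Theta^\pm_{ixj}-m_\pm\pi_{ix})$, with rows indexed by $(i,x)$, satisfies
$$\begin{pmatrix}\operatorname{diag}(\pi)&\bar\Theta^\pm\\(\bar\Theta^\pm)^\top&(C_2\log n)\,\mathrm{Id}\end{pmatrix}\succeq0.$$

This is a semidefinite feasibility problem in $\Theta$ and the Gram matrix of the vectors. The vector $g_{ix}$ selects a candidate, and $d_j$ deletes a column. Constraint (S4) prevents a few undeleted columns from supporting many false candidates.

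For row $i$, the step returns a point of $\mathcal C_i$ whose ball of radius $10Kr/\vartheta$ has the largest $\pi_{i\cdot}$-mass. The step for columns is obtained by transposition.

**Algorithm 1** (Depth matrix factorization)

1. Apply (P1) and (P2). Set $M^{(0)}=0$ and $\eta_0=\kappa\mu k$. Let $l_*$ be the least integer with $n(C_4/\log n)^{l_*}<1$.
2. For $t=0,\dots,T-1$, put $\eta=2^{-t}\eta_0$ and perform Steps 3–7.
3. Let $N$ minimize $F(M)$ subject to $\|M\|_\infty\le\eta_0$ and $\|M-M^{(t)}\|_F\le n\eta$.
4. Let $\hat U$ contain the top $k$ left singular vectors of $N$. Project each row of $\sqrt n\,\hat U$ onto the ball of radius $\sqrt{\mu k}$, obtaining $Z$. Set $\hat Y=N^\top Z/n$ and $\hat X=N\hat Y(\hat Y^\top\hat Y)^{-1}$.
5. Put $r_l=C_4^ln^{-\gamma}\eta$ and $s_l=\max\{nr_l^2,\ n^{1-\gamma}(C_4/\log n)^l\}$. For each row of $\hat X$ and $\hat Y$, take as candidates the points of $(r_0/\sqrt k)\mathbb Z^k$ that lie within $n\eta$ of it and have norm at most $2K$.
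6. For $l=0,\dots,l_*$, run the depth step with $(r_l,s_l)$. Update $\hat X$ when $l$ is even and $\hat Y$ when $l$ is odd.
7. Set $M^{(t+1)}=\hat X\hat Y^\top$.

An iteration uses one SVD and $O(\log n)$ semidefinite programs of size $n^{O(k)}$. As usual, we treat these polynomial-time primitives as exact.

**Theorem 2 (Convergence of Algorithm 1).** *Suppose that Assumption 1 holds and that $I_\theta\ge(1+\epsilon)\log n$, with $\theta\in(0,\frac12]$ and $\epsilon\in(0,1)$ fixed. With probability $1-o(1)$, for every admissible $B$ and every $T$,*

$$\|M^{(T)}-M^*\|_F\le2^{-T}\kappa\mu k\,n.$$

**Theorem 3 (Converse).** *Fix $\epsilon\in(0,1)$. Let $M^*$ be any matrix of rank $k\ge1$, and suppose that $D=o(n)$ and $I_0\le(1-\epsilon)\log n$. Every neighborhood of $M^*$ contains a family of $2^n$ matrices of rank at most $k$, including $M^*$, with the following property. For any joint law of the hidden bits, there is an adversary against which every estimator recovers a uniformly chosen member of the family with probability $o(1)$.*

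The two theorems differ only in the margin $\theta$. The next section gives cases where this difference disappears.

## 4 Examples

**Corollary 1 (Random factors).** *Fix $k\ge2$ and $\epsilon\in(0,1)$. Let $M^*=X^*Y^{*\top}$ be independent of the bits. Suppose that the rows of each factor are i.i.d. from a fixed law on $\mathbb R^k$ with bounded support and a density.*

1. *If $D\ge(1+\epsilon)\log n$, then Algorithm 1, with suitable constants, converges geometrically to $M^*$ for all admissible data with probability $1-o(1)$.*
2. *If $D\le(1-\epsilon)\log n$, the conclusion of Theorem 3 holds. This part applies to every matrix of rank at least two.*
3. *In the $(p,q)$ model with $p\le\frac12$ and $\lambda=\log n/(nR)\to0$, the first conclusion holds for $q\ge(1+\epsilon)q^*$ and the second for $q\le(1-\epsilon)q^*$, where $q^*=2\lambda+\sqrt{8p(1-p)\lambda}$.*

This covers the rank-10 matrices with uniform factors used by Zhu et al. The threshold $D=\log n$ specializes as follows.

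| Corruption | $(a,b)$ | $D/(nR)$ |
|---|---|---|
| Fair signs, clean fraction $q$ | $(\frac{1+q}2,\frac{1-q}2)$ | $1-\sqrt{1-q^2}$ |
| Upward only, clean fraction $q$ | $(q,0)$ | $1-\sqrt{1-q}$ |
| Arbitrary values at rate $c<\frac12$ | $(1-c,c)$ | $1-2\sqrt{c(1-c)}$ |
| None | $(1,0)$ | $1$ |

In particular, consider the fully observed random-sign model of Ganesh et al. For these matrices, the smallest clean fraction that permits exact recovery is $(1+o(1))\sqrt{2\log n/n}$.

The threshold does depend on the matrix. If $M^*$ has rank one and its factor entries lie between two positive constants, then $I_\theta=I_0=nR\sup_\alpha h(\alpha)$ for small $\theta$. With upward errors and $\lambda\to0$, the threshold is then $q=\lambda$ instead of $2\lambda$.

## 5 Concluding Remarks

We have quantified how skew helps exact recovery. For the matrices of Corollary 1, the threshold is attained in polynomial time at every level of skew, with $\omega$ determined by a likelihood ratio.

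The results have limits. They concern exact recovery, which needs some clean entries, and they give no error rates for continuous noise. The sharp result assumes fixed rank and known corruption rates. Algorithm 1 is not designed to be practical, and we report no experiments.

## Preliminaries

Besides Bernstein's inequality, we use two published results.

**Lemma 1.** *Let $\xi_1,\dots,\xi_m$ be independent bounded random variables, $\varsigma_i$ independent random signs, and $\mathcal T\subset\mathbb R^m$ a bounded set. For convex nondecreasing $\Phi\ge0$,*

$$\mathbb E\,\Phi\Big(\sup_{u\in\mathcal T}\Big|\sum_i(\xi_i-\mathbb E\xi_i)(u_i)_+\Big|\Big)\le\mathbb E\,\Phi\Big(4\sup_{u\in\mathcal T}\Big|\sum_i\varsigma_i|\xi_i|u_i\Big|\Big).$$

This is symmetrization (van der Vaart and Wellner 1996, Lemma 2.3.1) followed by contraction (Ledoux and Talagrand 1991, Theorem 4.12). Each costs a factor of two.

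**Lemma 2** (Bandeira and van Handel 2016, Corollary 3.12 and Remark 3.13, applied to the symmetric dilation). *Let an $n\times n$ matrix $E$ have independent centered entries, bounded by $K_0$ and of variance at most $\sigma^2$. For an absolute constant $C$ and all $u\ge0$,*

$$\Pr\big(\|E\|_2\ge C\sigma\sqrt n+K_0u\big)\le2ne^{-u^2/C}.$$

## Proofs

### Roadmap

We first show that (P1) costs little.

**Lemma 3.** *For every $\epsilon'>0$ there is a $\delta\in(0,\frac14]$, depending only on $\epsilon'$, with the following property. Moving each of $a,b$ within $[0,1]$ by at most $\delta(a-b)$ changes $D$ and every $I_\theta$ by a factor in $[1-\epsilon',1+\epsilon']$. Also, (P1) with $\delta=\frac14$ reduces $D$ by a factor of at most $8$.*

Lemmas 4–8 refer to the parameters and bits after preprocessing. The randomness enters only through

$$\Xi^+_{ij}=\Lambda O_{ij}(L_{ij}-\omega),\qquad\Xi^-_{ij}=\Lambda O_{ij}(\omega-G_{ij}).$$

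Their means are $m_\pm$, and we write $\bar\Xi^\pm$ for the centered matrices. In the next two lemmas, constants depend only on $\delta$.

**Lemma 4.** *We have $|\Xi_{ij}^\pm|\le\log(1/\delta)$, $\ 2D/n\le m_\pm\le CD/n$, and $\mathbb E(\Xi^\pm_{ij})^2\le CD/n$. For $0<\alpha<1$,*

$$\mathbb Ee^{-\alpha\Xi^+_{ij}}=1-Rh(\alpha),\qquad\mathbb Ee^{-\alpha\Xi^-_{ij}}=1-Rh(1-\alpha).\tag{4}$$

**Lemma 5.** *Let $C_1$ be sufficiently large, $\beta\ge0$, and $D\ge\max\{\mu k,\frac12\log n,4C_1^2\nu\}$. With probability at least*

$$1-\frac{Cn\,e^{-cD/(\mu k)}}{1+\beta n}-Cn^{-2},$$

*the following holds for all admissible $B$: every $M$ with $F(M)\le F(M^*)$ satisfies $\|M-M^*\|_1\le2\beta n\|M-M^*\|_F$.*

For Theorem 2, take $\delta$ from Lemma 3 with $\epsilon'=\epsilon/4$. By (3), after preprocessing we have

$$I_\theta\ge(1+\epsilon/2)\log n,\qquad\tfrac12\log n\le D\le4\mu k\log n.\tag{5}$$

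Set $\gamma=\min\{\frac14,\frac c{7\mu k}\}$, with $c$ from Lemma 5, and $\tau=\epsilon/8$. In Lemmas 6–8 we assume (5) and Assumption 1. There, $n$ is large and constants may depend on $k,\mu,\kappa,\theta,\epsilon$. Lemmas 2 and 4 give, with probability $1-o(1)$,

$$\|\bar\Xi^\pm\|_2\le C\sqrt{\log n}.\tag{6}$$

Call $(X,Y)$, with rows $x_i,y_j\in\mathbb R^k$, a *frame* if $XY^\top=M^*$, all rows have norm at most $K$, and $\sigma_k(X),\sigma_k(Y)\ge\sqrt n/K$. An estimate of $X$ or $Y$ is *$(r,s)$-accurate* if at most $s$ of its rows have error exceeding $r$.

**Lemma 6.** *Let $\eta\le\eta_0$. Suppose that $\Delta=N-M^*$ satisfies $\|\Delta\|_\infty\le2\eta_0$, $\|\Delta\|_F\le2n\eta$ and $\|\Delta\|_1\le4n^{2-3\gamma}\eta$. Then there is a frame for which the matrix $\hat Y$ of Step 4 is $(r_0,s_0)$-accurate, and every candidate set contains a point within $r_0$ of the corresponding row of the frame.*

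The sharp constant comes from the next lemma. Let $\mathcal V$ be the set of vectors in the row space of $M^*$ with $\|v\|_\infty\le K$ and $\|v\|_2\ge\sqrt n/K$.

**Lemma 7.** *With probability $1-o(1)$, for every row $i$ and every $v\in\mathcal V$,*

$$\mathcal D_i(v):=\sum_{j,\pm}\Xi^\pm_{ij}\,\phi(\pm v_j)\ge\tau\log n.$$

*The same holds for columns.*

**Lemma 8.** *Assume (6) and the event of Lemma 7. Suppose that $\hat Y$ is $(r,s)$-accurate for some frame, where $nr^2\le s\le n/\log n$. Suppose also that each $\mathcal C_i$ lies in the ball of radius $2K$ and contains a point within $r$ of $x_i$. Then, for all admissible $B$, (S1)–(S4) are feasible, and every feasible point yields a $(C_4r,\,C_4s/\log n)$-accurate estimate of $X$. The same holds with rows and columns exchanged.*

Each depth step multiplies the tolerance by a constant and divides the number of wrong rows by order $\log n$. The entire inner loop therefore loses only a factor $n^{o(1)}$, whereas the convex step gains $n^\gamma$.

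### Proof of Lemma 3

Let $\psi_\alpha(x,y)=(1-\alpha)x+\alpha y-x^{1-\alpha}y^\alpha$, so that $h(\alpha)=\psi_\alpha(a,b)+\psi_\alpha(1-a,1-b)$. By homogeneity,

$$\psi_\alpha(x,y)=\frac{(x-y)^2}{x+y}\,\chi\Big(\alpha,\frac x{x+y}\Big).$$

The function $\chi$ is positive and continuous on $(0,1)\times[0,1]$, with $\chi(\alpha,\frac12)=\alpha(1-\alpha)$ by Taylor expansion.

The permitted move changes $|x-y|$ and $x+y$ by factors in $[1-2\delta,1+2\delta]$, and changes $x/(x+y)$ by $O(\delta)$. Fix $\alpha_0>0$. As $\delta\to0$, the ratio of the new $h(\alpha)$ to the old tends to one, uniformly in $a,b$ and $\alpha\in[\alpha_0,1-\alpha_0]$.

A nonnegative concave function $f$ satisfies $f((1-2\alpha_0)\alpha+\alpha_0)\ge(1-2\alpha_0)f(\alpha)$. Restricting the supremum in (2) to $[\alpha_0,1-\alpha_0]$ therefore loses at most a factor $1-2\alpha_0$. Choosing $\alpha_0$ and then $\delta$ proves the first claim.

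Finally, (P1) with $\delta=\frac14$ halves $x-y$ and preserves $x+y$, while $\frac14\le\chi(\frac12,\cdot)\le\frac12$. ∎

### Proof of Lemma 4

On an observed entry, $\Xi^+$ equals $\log(a/b)$ if $L=1$ and $\log\frac{1-a}{1-b}$ otherwise. The variable $\Xi^-$ is the negative of the same function of $G$. This gives (4) and $\mathbb Ee^{-\Xi^\pm}=1$. After (P1), both $a/b$ and $(1-b)/(1-a)$ are at most $1/\delta$, which bounds $|\Xi^\pm|$.

Jensen's inequality gives $e^{-m_\pm/2}\le1-D/n$, so $m_\pm\ge2D/n$. Since $\Xi=\Xi^\pm_{ij}$ is bounded,

$$\mathbb E\,\Xi^2\le C\,\mathbb E(1-e^{-\Xi/2})^2=2CD/n,\qquad m_\pm=\mathbb E(\Xi+e^{-\Xi}-1)\le C\,\mathbb E\,\Xi^2.\qquad∎$$

### Proof of Lemma 5 and Theorem 1

Let $\mathcal P^\perp\Delta=(\mathrm{Id}-UU^\top)\Delta(\mathrm{Id}-VV^\top)$ and $\mathcal P\Delta=\Delta-\mathcal P^\perp\Delta$. Define the norm

$$\|\Delta\|_\diamond=\frac Dn\|\Delta\|_1+C_1\sqrt D\,\|\mathcal P^\perp\Delta\|_*+\beta D\|\Delta\|_F.$$

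For either sign, let $W=\sup_{\|\Delta\|_\diamond\le1}|\sum_{ij}\bar\Xi^\pm_{ij}(\Delta_{ij})_\pm|$. We claim that $W\le\frac12$ with the stated probability.

Put $E_{ij}=\varsigma_{ij}|\Xi_{ij}^\pm|$ and $W'=\sup_{\|\Delta\|_\diamond\le1}|\langle E,\Delta\rangle|$. Lemma 1 with $\Phi(x)=(x-\frac14)_+$ gives

$$\Pr(W>\tfrac12)\le16\,\mathbb E(W'-\tfrac1{16})_+.$$

Let $\Gamma_{ij}=(\frac nD|(\mathcal PE)_{ij}|-\frac1{16})_+$. From $\langle E,\Delta\rangle=\langle\mathcal PE,\Delta\rangle+\langle E,\mathcal P^\perp\Delta\rangle$ we obtain

$$|\langle E,\Delta\rangle|\le\frac D{16n}\|\Delta\|_1+\frac Dn\|\Gamma\|_F\|\Delta\|_F+\|E\|_2\|\mathcal P^\perp\Delta\|_*.$$

Since $\frac Dn(1+\beta n)\|\Delta\|_F\le\|\Delta\|_\diamond$, it follows that

$$(W'-\tfrac1{16})_+\le\frac{\|\Gamma\|_F}{1+\beta n}+\Big(\frac{\|E\|_2}{C_1\sqrt D}-\frac1{16}\Big)_+.$$

By Lemmas 2 and 4 and $D\ge\frac12\log n$, the last term has expectation at most $n^{-2}$ when $C_1$ is large.

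We have $\|\mathcal P(e_ie_j^\top)\|_F^2\le2\mu k/n$. Because $\mathcal P$ is an orthogonal projection, Cauchy–Schwarz also gives $\|\mathcal P(e_ie_j^\top)\|_\infty\le2\mu k/n$. Thus $\frac nD(\mathcal PE)_{ij}$ is a sum of independent centered terms whose magnitudes and total variance are at most $C\mu k/D$. For $u\ge\frac1{16}$, Bernstein's inequality bounds its tail at $u$ by $2e^{-c'uD/(\mu k)}$. Integrating gives $\mathbb E\Gamma_{ij}^2\le Ce^{-2cD/(\mu k)}$, and hence $\mathbb E\|\Gamma\|_F\le Cne^{-cD/(\mu k)}$. This proves the claim.

Now assume that $W\le\frac12$ for both signs, and let $\Delta=M-M^*$. At $M^*_{ij}$, the right and left derivatives of $x\mapsto\rho_\omega^{[1]}(B_{ij}-x)$ are

$$\mathbb 1(B_{ij}\le M^*_{ij})-\omega\ge L_{ij}-\omega,\qquad\mathbb 1(B_{ij}<M^*_{ij})-\omega\le G_{ij}-\omega.$$

By convexity, the loss term of $F$ increases by at least

$$\sum_{ij,\pm}\Xi^\pm_{ij}(\Delta_{ij})_\pm\ge\frac{2D}n\|\Delta\|_1-\|\Delta\|_\diamond.$$

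The nuclear norm increases by at least $\langle UV^\top,\Delta\rangle+\|\mathcal P^\perp\Delta\|_*$. Adding these bounds,

$$F(M)-F(M^*)\ge\frac{D-C_1\sqrt{D\nu}}n\|\Delta\|_1-\beta D\|\Delta\|_F\ge\frac D{2n}\|\Delta\|_1-\beta D\|\Delta\|_F.$$

This proves the lemma. Theorem 1 follows by taking $\beta=0$ and using the last claim of Lemma 3. ∎

### Proof of Lemma 6

We have $\|\Delta\|_F^2\le\|\Delta\|_1\|\Delta\|_\infty=o(n^2)$, uniformly in $\eta$. Also,

$$\|(\mathrm{Id}-\hat U\hat U^\top)M^*\|_2\le\sigma_{k+1}(N)+\|\Delta\|_2\le2\|\Delta\|_2.$$

Since $\sigma_k(M^*)\ge n/\kappa$, there is an orthogonal $Q$ with $\|\hat U-UQ\|_F=o(1)$. The projection in Step 4 is nonexpansive and fixes the rows of $\sqrt n\,UQ$. Hence $H=Z^\top U/\sqrt n=Q^\top+o(1)$ has singular values in $[\frac12,2]$. It follows that

$$X=\sqrt n\,UH^{-1},\qquad Y=M^{*\top}Z/n=V\Sigma H^\top/\sqrt n$$

is a frame. From $\hat Y-Y=\Delta^\top Z/n$ we get

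$$\sum_j\|\hat y_j-y_j\|_2\le\sqrt{\mu k}\,\|\Delta\|_1/n\le Cn^{1-3\gamma}\eta.$$

So at most $Cn^{1-2\gamma}\le s_0$ rows of $\hat Y$ have error exceeding $r_0$.

Next, $\|\hat Y-Y\|_F\le C\|\Delta\|_F/\sqrt n$, which is both $O(\sqrt n\,\eta)$ and $o(\sqrt n)$. In particular, $\sigma_k(\hat Y)\ge\sqrt n/(2K)$. The identity

$$\hat X-X=\big(\Delta+X(Y-\hat Y)^\top\big)\hat Y(\hat Y^\top\hat Y)^{-1}$$

now gives $\|\hat X-X\|_F\le C\sqrt n\,\eta$. The grid point nearest to any row of the frame is within $r_0/2$ of it. That point has norm at most $2K$ and lies within $n\eta$ of the estimated row, so it is a candidate. ∎

### Proof of Lemma 7

Fix $v\in\mathcal V$ and put $\tilde v=\sqrt n\,v/\|v\|_2$. If $\pm\tilde v_j>\theta$, then $\pm v_j>\theta/K$ and $\phi(\pm v_j)=1$. For every $j$, at most one of $\phi(v_j)$ and $\phi(-v_j)$ is nonzero.

By (4), each column contributes a factor of at most one to $\mathbb Ee^{-\alpha\mathcal D_i(v)}$. Keeping only the columns with $|\tilde v_j|>\theta$ gives

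$$\mathbb Ee^{-\alpha\mathcal D_i(v)}\le\exp\big(-R[n_+^\theta(\tilde v)h(\alpha)+n_-^\theta(\tilde v)h(1-\alpha)]\big).$$

Markov's inequality, optimization over $\alpha$ and (5) yield

$$\Pr\big(\mathcal D_i(v)\le2\tau\log n\big)\le n^{2\tau}e^{-I_\theta}\le n^{-1-\epsilon/4}.\tag{7}$$

Let $\zeta>0$ be a small constant. For $l\ge0$, take an $\ell_\infty$-net $\mathcal N_l\subset\mathcal V$ of radius $\zeta2^{-l}$. As $\mathcal V$ lies in a $k$-dimensional space, we may assume that $|\mathcal N_l|\le(1+2^{l+1}K/\zeta)^k$. By (7), with probability $1-o(1)$ we have $\mathcal D_i>2\tau\log n$ on $\mathcal N_0$ for all $i$.

For $l\ge1$, assign to each $v\in\mathcal N_l$ a parent $v'\in\mathcal N_{l-1}$ within distance $\zeta2^{1-l}$. For fixed coefficients $|c_j|\le1$ and $u\ge1$, Lemma 4, (5) and Bernstein's inequality give

$$\Pr\Big(\Big|\sum_jc_j\Xi^\pm_{ij}\Big|>Cu\log n\Big)\le2n^{-u}.$$

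The function $\phi$ is $(1/\vartheta)$-Lipschitz. Hence, except with probability $4n^{-l-2}$,

$$|\mathcal D_i(v)-\mathcal D_i(v')|\le C\zeta2^{-l}(l+2)\log n,$$

where $C$ does not depend on $\zeta$. The exceptional probabilities sum to $o(1)$ over $i$, $l$ and $v$. For small $\zeta$, the increments along any chain of parents sum to at most $\tau\log n$. The conclusion holds on every $\mathcal N_l$, and on $\mathcal V$ by continuity. The proof for columns is identical. ∎

### Proof of Lemma 8

Let $S=\{j:\|\hat y_j-y_j\|_2>r\}$, so that $|S|\le s$. The hypotheses imply that $r\le\vartheta$ and $m_\pm s\le C$. For $z\in\mathcal Z$ define

$$\tilde{\mathcal D}_i(z)=\sum_{j\notin S,\ \pm}\Xi^\pm_{ij}w_j^\pm(z).$$

*An averaged depth bound.* Let $f\in[0,1]^n$ and $A=\sum_if_i$. Put

$$c_j^\pm=\phi(\pm\langle z,y_j\rangle)-\mathbb 1(j\notin S)\,w_j^\pm(z).$$

Then $\|c^\pm\|_2^2\le s+nr^2/\vartheta^2\le Cs$, and so $\|c^\pm\|_1\le Cn/\sqrt{\log n}$. By (6) and Lemma 4,

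$$|f^\top\Xi^\pm c^\pm|\le\sqrt A\,\|\bar\Xi^\pm\|_2\|c^\pm\|_2+m_\pm A\|c^\pm\|_1\le C\sqrt{As\log n}+CA\sqrt{\log n}.$$

Since $Yz\in\mathcal V$, Lemma 7 gives

$$\sum_if_i\tilde{\mathcal D}_i(z)\ge\frac\tau2A\log n-C\sqrt{As\log n}.\tag{8}$$

*Feasibility.* Apply (8) to the indicator of $\{i:\tilde{\mathcal D}_i(z)<0\}$. This set has at most $Cs/\log n$ elements. Keep the rows that belong to none of these $|\mathcal Z|$ sets, and choose $C_3$ so that at most $C_3s/\log n$ rows are dropped.

For each kept row, choose $\bar x_i\in\mathcal C_i$ within $r$ of $x_i$. For $j\notin S$ we have $|\langle\bar x_i,\hat y_j\rangle-M^*_{ij}|\le3Kr$. Therefore (1) gives $\Psi^\pm_{i\bar x_ij}\ge\Xi^\pm_{ij}$.

Use one-dimensional vectors. Set $g_{i\bar x_i}=1$ for kept rows and $g_{ix}=0$ for all other pairs, and let

$$d_j=\mathbb 1(j\in S),\qquad\Theta^\pm_{ixj}=\pi_{ix}(1-d_j)\Xi^\pm_{ij}.$$

Then (S1)–(S3) hold. The rows of $\bar\Theta^\pm$ with $\pi_{ix}=0$ vanish. The others form a submatrix of $\bar\Xi^\pm\operatorname{diag}(1-d)-m_\pm\mathbf 1d^\top$, whose spectral norm is at most $C\sqrt{\log n}+m_\pm\sqrt{ns}\le C'\sqrt{\log n}$. So (S4) holds for a sufficiently large $C_2$.

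*False candidates carry little mass.* Consider any feasible point. Call $(i,x)$ *false* if $\|x-x_i\|_2>5Kr/\vartheta$. Assign each false pair to a $z\in\mathcal Z$ within $\vartheta/K$ of $(x-x_i)/\|x-x_i\|_2$, and let $\mathcal E_z$ be the set of pairs assigned to $z$.

Let $(i,x)\in\mathcal E_z$ and $j\notin S$. If $w_j^+(z)>0$, then $\langle z,\hat y_j\rangle>3\vartheta$, and so $\langle z,y_j\rangle>2\vartheta$. It follows that

$$\langle x-x_i,y_j\rangle>\vartheta\|x-x_i\|_2>5Kr,\qquad\text{and hence}\qquad\langle x,\hat y_j\rangle-3Kr>M^*_{ij}.$$

By (1), this implies $\Psi^-_{ixj}\le-\Xi^+_{ij}$. In the same way, $w_j^-(z)>0$ implies $\langle x,\hat y_j\rangle+3Kr<M^*_{ij}$ and $\Psi^+_{ixj}\le-\Xi^-_{ij}$.

Apply (S3) in the direction $-z$, using $w^\mp(-z)=w^\pm(z)$ and $\pi_{ix}-u_{ixj}\ge0$. This gives

$$\pi_{ix}\tilde{\mathcal D}_i(z)\le\sum_{j\notin S,\ \pm}u_{ixj}\,\Xi^\pm_{ij}w_j^\pm(z)+\sum_{j\in S,\ \pm}\Theta^\mp_{ixj}w_j^\pm(z).\tag{9}$$

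We sum (9) over $\mathcal E_z$. Put $\tilde g_i=\sum_{x:(i,x)\in\mathcal E_z}g_{ix}$, $f_i=\|\tilde g_i\|_2^2$ and $A=\sum_if_i$. By (S1), $f_i\le1$ is the mass of $\mathcal E_z$ in row $i$, so (8) bounds the left side from below.

For each sign, the centered part of the first sum on the right is

$$\sum_i\sum_{j\notin S}\bar\Xi^\pm_{ij}\,\langle\tilde g_i,\,w_j^\pm(z)d_j\rangle\le\|\bar\Xi^\pm\|_2\sqrt{As}.$$

Its mean part is at most $m_\pm sA\le CA$ by (S2).

For the second sum, apply Cauchy–Schwarz to the positive semidefinite form in (S4). Take as its two arguments the indicator of $\mathcal E_z$ and the restriction of $w^\pm(z)$ to $S$. This bounds the centered part by $\sqrt{A\cdot C_2s\log n}$. The mean part is at most $m_\mp sA\le CA$.

Altogether,

$$\frac\tau2A\log n\le C\sqrt{As\log n}+CA,$$

so $A\le Cs/\log n$. Summing over $z$ bounds the total false mass by $Cs/\log n$.

*Rounding.* Combine this bound with (S1). In all but $Cs/\log n$ rows, the candidates within $5Kr/\vartheta$ of $x_i$ have mass greater than $\frac12$. In such a row, the selected ball also has mass greater than $\frac12$. The total mass is at most one, so the ball contains one of these candidates. Its center is therefore within $15Kr/\vartheta$ of $x_i$. Taking $C_4\ge1$ sufficiently large completes the proof. ∎

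### Proof of Theorem 2

Apply Lemma 5 with $\beta=n^{-3\gamma}$. Its hypotheses hold for large $n$, and its failure probability is $o(1)$ by (5) and the choice of $\gamma$. We work on the intersection of its event with (6) and the event of Lemma 7. This intersection does not depend on $B$ or $t$.

We prove by induction that $\|M^{(t)}-M^*\|_F\le n\eta$, where $\eta=2^{-t}\eta_0$. The case $t=0$ follows from $\|M^*\|_\infty\le\eta_0$.

Given the bound at time $t$, the matrix $M^*$ is feasible in Step 3. Hence $F(N)\le F(M^*)$ and $\|N-M^*\|_F\le2n\eta$. Lemma 5 gives $\|N-M^*\|_1\le4n^{2-3\gamma}\eta$, so Lemma 6 supplies a frame.

Since $l_*=O(\log n/\log\log n)$, we have $r_l\le n^{-\gamma+o(1)}\eta$ for all $l\le l_*+1$. Thus

$$nr_l^2\le s_l\le n/\log n,\qquad C_4s_l/\log n\le s_{l+1}.$$

By Lemma 8, depth step $l$ returns an $(r_{l+1},s_{l+1})$-accurate estimate.

For $l\ge l_*$, the second term in the definition of $s_l$ is less than one. The number of wrong rows is an integer, so each final factor has at most $nr_{l_*+1}^2$ wrong rows. Each wrong row has error at most $3K$, and every other row has error at most $r_{l_*+1}$. Both factors therefore have Frobenius error at most $C\sqrt n\,r_{l_*+1}$. For large $n$,

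$$\|M^{(t+1)}-M^*\|_F\le\|\hat X-X\|_F\|\hat Y\|_2+\|X\|_2\|\hat Y-Y\|_F\le n^{1-\gamma+o(1)}\eta\le n\eta/2.\qquad∎$$

### Proof of Theorem 3

Take $\delta$ from Lemma 3 with $\epsilon'=\epsilon/2$. Using the original values in both comparisons, replace $b$ by $0$ if $b\le\delta(a-b)$, and replace $a$ by $1$ if $1-a\le\delta(a-b)$. Setting $G\equiv0$ or $L\equiv1$ accordingly only restricts the adversary. Afterwards, $I_0\le(1-\epsilon/2)\log n$ and $D=o(n)$. Each of $a/b$ and $(1-b)/(1-a)$ is now either infinite or at most $1+2/\delta$.

Let $v$ attain the minimum in $I_0$. By transposition, assume that it lies in the row space. For small $\zeta>0$, consider the family

$$M^\xi=M^*+\zeta\,\xi v^\top,\qquad\xi\in\{0,1\}^n.$$

An entry with $v_j\ne0$ has a lower and an upper possible value. The adversary acts as follows.

- If the truth is the lower value, it reports the lower value when $L_{ij}=1$ and the upper value otherwise.
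- If the truth is the upper value, it reports the lower value when $G_{ij}=1$ and the upper value otherwise.
- If $v_j=0$, it reports the truth.

These reports satisfy (1) for every joint law of the bits.

Let $P_0$ and $P_1$ be the laws of the data in row $i$ when $\xi_i=0$ and $\xi_i=1$. The rows are independent copies of one testing problem. For uniform $\xi$, the best success probability is therefore

$$\Big(1-\tfrac12\textstyle\sum\min(P_0,P_1)\Big)^n.\tag{10}$$

On the common support of the two laws, put $W=\log(P_1/P_0)$ and $\varphi(\alpha)=\log\sum P_0^{1-\alpha}P_1^\alpha$ for $\alpha\in[0,1]$. For $0<\alpha<1$,

$$\varphi(\alpha)=n_+^0(v)\log(1-Rh(\alpha))+n_-^0(v)\log(1-Rh(1-\alpha))\ge-(1+o(1))I_0,$$

because $Rh\le2D/n=o(1)$. The bound extends to the endpoints by continuity.

Let $\alpha$ minimize $\varphi$ on $[0,1]$, and take expectations under the product law $e^{-\varphi(\alpha)}P_0^{1-\alpha}P_1^\alpha$. Then $\mathbb EW=\varphi'(\alpha)$. This is zero if $\alpha$ is interior, nonnegative if $\alpha=0$, and nonpositive if $\alpha=1$. In each case, $\alpha W_++(1-\alpha)W_-\le|W-\mathbb EW|$. Jensen's inequality gives

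$$\sum\min(P_0,P_1)=e^{\varphi(\alpha)}\,\mathbb Ee^{-\alpha W_+-(1-\alpha)W_-}\ge\exp\big(\varphi(\alpha)-\sqrt{\operatorname{Var}W}\big).$$

Consider an outcome of a single entry that has positive probabilities $x$ and $y$ under the two laws. The ratio $x/y$ is bounded above and below, so $x^{1-\alpha}y^\alpha\log^2(y/x)\le C(\sqrt x-\sqrt y)^2$. The normalizing constant of each entry is at least $\frac12$. Summing over outcomes and entries,

$$\operatorname{Var}W\le C\big(n^0_+(v)+n^0_-(v)\big)Rh(\tfrac12)\le CI_0.$$

Hence $\sum\min(P_0,P_1)\ge n^{-1+\epsilon/3}$ for large $n$, and (10) tends to zero. ∎

*Remark.* This adversary sometimes corrupts by the amount zero. In the $(p,q)$ model with $q\to0$ and $p$ bounded away from $0$ and $1$, which includes fair signs, that can be avoided. No parameter is replaced in this case. Write $y<y'$ for the two possible values. If the truth is $y$, report $y-1$ on lowered entries; on raised entries, report $y'$ with probability $q/(1-p)$ and $y'+1$ otherwise. If the truth is $y'$, report $y'+1$ on raised entries; on lowered entries, report $y$ with probability $q/(p+q)$ and $y-1$ otherwise. Where $v_j=0$, corrupt by $\pm1$. Given the side on which a report falls, its law is the same under both hypotheses, so the testing problem is unchanged.

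### Proof of Corollary 1

*Part 1.* The matrices $X^{*\top}X^*/n$ and $Y^{*\top}Y^*/n$ converge to positive definite limits. Thus, with probability $1-o(1)$, Assumption 1 holds for fixed $\mu$ and $\kappa$, and each $v$ in (2) equals $X^*z$ or $Y^*z$ with $c\le\|z\|_2\le C$.

For such $z$, the slab $\{y:|\langle z,y\rangle|\le\theta\}$ meets either support in Lebesgue measure $O(\theta)$. By absolute continuity, its probability is at most $\epsilon/8$ for a small fixed $\theta$. Slabs form a VC class, so the uniform law of large numbers gives $n_+^\theta(v)+n_-^\theta(v)\ge(1-\epsilon/4)n$ for all $v$, with probability $1-o(1)$. Taking $\alpha=\frac12$ gives $I_\theta\ge(1-\epsilon/4)D\ge(1+\epsilon/2)\log n$, and Theorem 2 applies.

*Part 2.* When $k\ge2$, the sphere of radius $\sqrt n$ in the row space is connected. The sets $\{n_+^0>n/2\}$ and $\{n_-^0>n/2\}$ are open, disjoint and exchanged by $v\mapsto-v$, so they cannot cover it. Some $v$ therefore has $n_\pm^0(v)\le n/2$. Concavity of $h$ gives $I_0\le D$, and Theorem 3 applies.

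*Part 3.* Write $p=\sin^2x$ and $p+q=\sin^2(x+y)$ with $0\le x<x+y\le\pi/2$. Then $h(\frac12)=1-\cos y$, which increases with $q$, and

$$q=2\sqrt{p(1-p)}\,\sin y\cos y+(1-2p)\sin^2y.$$

For fixed $c>0$, the equation $D=c\log n$ gives $\sin^2y=(1+o(1))2c\lambda$. Uniformly in $p\le\frac12$, its solution is therefore

$$q=(1+o(1))\Big(2c\lambda+\sqrt{8c\,p(1-p)\lambda}\Big).$$

Take $c=1\pm\epsilon/2$ and apply Parts 1 and 2. ∎
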